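# The Cost of Zero-Error Planning in POMDPs of Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour showed that approximate planning in a POMDP takes time exponential only in the rank $r$ of its multiplicity automaton, and not in the number of states $n$. We ask what remains of this when no error is allowed. The task is to find a policy that collects the maximal reward at every step with probability one (almost-sure safety). The subset construction solves it in time exponential in $n$.

We give an algorithm with running time $2^r n^{\lfloor r/2\rfloor-1}\,\mathrm{poly}(L)$, where $L$ is the input length. For every fixed $r\ge 10$ and $\delta>0$, we prove that time $O(n^{\lfloor r/2\rfloor-1-\delta})$ is impossible, even when $L\le n^{3+o(1)}$.

If all one-step probabilities are multiples of $1/D$, for a fixed $D\ge2$, the same algorithm takes time $D^{(1/2+o(1))r^2}\mathrm{poly}(L)$, and we prove that the constant $1/2$ is optimal. At logarithmic rank and polynomial input length, the cost is therefore $n^{\Theta(\log n)}$, even when every step uses a single fair coin. The lower bounds hold for deterministic random access machines and use no complexity assumption.

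## 1 Introduction

Planning in Partially Observable Markov Decision Processes (POMDPs) is intractable in general, and much work has gone into finding parameters that make it easier. Among them are the covering number of the reachable beliefs (Hsu et al. [2007]) and the informativeness of the observations (Golowich et al. [2022]). An earlier one is the rank of the predictive state representation of Littman et al. [2001]. Even-Dar et al. [2005] identified this rank $r$ with the size of a multiplicity automaton. They gave an approximate planner whose only non-polynomial cost is $(2r/\epsilon)^{3r}$, where $\epsilon$ is the accuracy of its grid. Thus the rank replaces the number of states $n$ in the exponent, a large gain when $r$ is logarithmic in $n$.

Their bound diverges as $\epsilon\to0$, and exact discounted planning is in general undecidable (Madani et al. [2003]). One basic exact problem, however, does have an algorithm exponential in $n$. Call a policy *perfect* if every reward it receives is the maximal one, with probability one. Such a policy is optimal for every discount factor, and it is what a hard safety constraint requires. The subset construction finds one by examining the $2^n$ belief supports, and the problem is EXPTIME-complete (Reif [1984], Chatterjee et al. [2010]). These results are stated in terms of $n$. We know of no earlier bounds in terms of the rank, and we ask whether the rank can replace $n$ here too.

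Our first contribution shows that it cannot. The belief supports can be replaced by faces of a polytope, which leaves about $n^{r/2}$ of them (Theorem 3.1). For each fixed $r\ge10$ we prove a lower bound on time with the same exponent (Theorem 5.1). The two bounds differ by a polynomial whose degree does not depend on $r$. Hence no deterministic algorithm runs in time $f(r)\,\mathrm{poly}(L)$, for any function $f$.

Our second contribution concerns POMDPs whose one-step probabilities are multiples of $1/D$. Here a function of the rank does suffice, but its exponent is quadratic. For every fixed $D\ge2$, the best such function is $D^{(1/2+o(1))r^2}$, in the sense that the constant $1/2$ is attained and cannot be lowered (Theorems 3.1 and 6.1). In particular, logarithmic rank does not give polynomial time. All our lower bounds are worst-case bounds for deterministic algorithms at zero error. They say nothing about a fixed $\epsilon>0$.

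The main difficulty is to store as much information per dimension as the upper bounds allow. The natural way to check that a hidden number $x$ equals $v$ is to fail with probability proportional to $(x-v)^2$. This spends three dimensions on each number, and we can afford only two. We therefore postpone all failures through one shared state. With bounded denominators, a small failure probability must be produced by a long chain of divisions, and the square doubles the length of that chain. We let the same dimensions serve both as memory and as the chain, and we test the square without ever holding it in a single coordinate.

Several tools are borrowed. The use of invariant polyhedral cones for hidden Markov processes goes back to Heller [1965]. Counting faces by lattice volume is a standard argument (see Ziegler [2000]), as are lifting points to a paraboloid and writing numbers with redundant digits. Unconditional lower bounds of the form $n^{\Omega(k)}$ are known for pebble games (Adachi et al. [1984], Berkholz [2012]) and for Weisfeiler–Leman equivalence (OpenAI [2026]). To lose no constant factor in the exponent, we adapt the simulation of random access memory by cyclic circuits due to Heath et al. [2023] and Heath [2023].

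Section 2 defines the model, and Section 3 gives the algorithm. Section 4 supplies the hard games from which we reduce. Sections 5 and 6 prove the two lower bounds.

## 2 Model

### 2.1 POMDPs and Their Rank

A POMDP consists of:

- A set $S$ of $n$ states, with an initial distribution.
- A finite set $A$ of actions.
- A finite set of signals. A signal consists of an observation and a reward in $[0,1]$.
- For each action $a$ and signal $\sigma$, a matrix $\mu_{a,\sigma}(s,s')=\mathbf P(s',\sigma\mid s,a)$.

The input lists the nonzero probabilities as fractions in binary, and $L$ denotes its length. The POMDP has *denominator* $D$ if every entry of every $\mu_{a,\sigma}$ is a multiple of $1/D$. If one prefers signals to be emitted by the arrival state, one can store the last signal in the state. In our constructions this multiplies $n$ by at most six and changes neither the rank nor the denominator.

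A *test* is a sequence $t=a_1\sigma_1\cdots a_i\sigma_i$. Its success probability, as a function of the starting state, is
$$\mathbf P(t\mid\cdot)=\mu_{a_1,\sigma_1}\cdots\mu_{a_i,\sigma_i}\mathbf 1 .$$
Let $\mathcal F\subseteq\mathbb R^S$ be the span of these functions. As in Even-Dar et al. [2005], the *rank* is $r=\dim\mathcal F$. Note that $\mathcal F$ is the smallest space that contains $\mathbf 1$ and is invariant under every $\mu_{a,\sigma}$. To bound the rank, it suffices to exhibit any such space.

### 2.2 Zero-Error Planning

A policy maps histories to actions. It is *perfect* if, with probability one, all its rewards equal 1. Equivalently, its discounted value is $1/(1-\gamma)$, for any $\gamma\in(0,1)$. Randomization does not help, since any selection from the supports of a perfect randomized policy is perfect.

**Definition 2.1** *Zero-error planning refers to two tasks: (a) decide whether a perfect policy exists; (b) given that one exists, output the first action of one.*

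Our algorithm does both. **Our lower bounds hold for each task separately.** By (b), they apply to every exact planner, even one that is told the optimal value.

Algorithms are deterministic random access machines (RAMs) with the usual arithmetic, bitwise and indirect addressing instructions. An algorithm with time bound $T$, at least the input length, uses integers of $O(\log T)$ bits.

## 3 Planning Algorithm

Call $Z\subseteq S$ *closed* if it is the zero set of a nonnegative function in $\mathcal F$. The set $S$ is closed, and adding functions shows that intersections of closed sets are closed. So every $U\subseteq S$ lies in a smallest closed set $\mathrm{cl}(U)$.

Let $Z_a$ be the set of states at which action $a$ surely gives reward 1. It is closed, since the probability of a smaller reward belongs to $\mathcal F$. Let $\mathrm{post}(Z,a,\sigma)$ be the set of states $s'$ with $\mu_{a,\sigma}(s,s')>0$ for some $s\in Z$.

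### 3.1 The Algorithm

---

**Input:** a POMDP.
**Output:** a perfect policy, if one exists.

1. If $Z_a=S$ for some $a$, return the policy that always plays $a$.
2. Let $Z^0$ be the closure of the initial support. Generate all sets reachable from $Z^0$ as follows. Action $a$ is *allowed* at $Z$ if $Z\subseteq Z_a$. Its *successors* are the sets $\mathrm{cl}(\mathrm{post}(Z,a,\sigma))$, over the signals $\sigma$ that can occur.
3. Repeatedly delete a set at which every allowed action has a deleted successor.
4. If $Z^0$ is deleted, report that no perfect policy exists. Otherwise return the policy that tracks the current set and plays an allowed action with no deleted successor.

**Algorithm 1:** Planning on closed sets

---

**Theorem 3.1** *Algorithm 1 solves zero-error planning. For rank $r\ge2$ it runs in time*
$$2^r\,n^{\lfloor r/2\rfloor-1}\,\mathrm{poly}(L).$$
*If the POMDP has denominator $D$, it also runs in time*
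$$2^r\,(r-1)!\;D^{r(r-1)/2}\,\mathrm{poly}(L).$$
*The polynomial depends on neither $r$ nor $D$.*

### 3.2 Algorithm Analysis

Call $U$ *winnable* if a single policy is perfect from every state of $U$.

**Lemma 3.2** *If $U$ is winnable, so is $\mathrm{cl}(U)$.*

**Proof:** Under a policy $\pi$, the expected reward at any given time is a linear combination of test probabilities. Since $\mathcal F$ has finite dimension, it contains the discounted value $V^\pi$. The function $1/(1-\gamma)-V^\pi$ is nonnegative, and it vanishes exactly at the states from which $\pi$ is perfect. These states therefore form a closed set. $\square$

**Lemma 3.3** *Algorithm 1 is correct.*

**Proof:** Suppose $Z$ is winnable by a policy with first action $a$. Then $a$ is allowed, and the continuation after $\sigma$ is perfect on $\mathrm{post}(Z,a,\sigma)$. By Lemma 3.2, all successors of $a$ are winnable. By induction, no winnable set is deleted.

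Conversely, under the returned policy the true state always lies in the tracked set, and only allowed actions are played. So that policy is perfect. $\square$

**Proof of Theorem 3.1:** The span of the tests of length at most $i$ grows strictly with $i$ until it equals $\mathcal F$. By extending tests one step at a time, we find in polynomial time a basis $t_0,\dots,t_{r-1}$ with $|t_i|\le i$. Put
$$F_s=(\mathbf P(t_i\mid s))_{i=1}^{r-1},\qquad K=\mathrm{conv}\{F_s:s\in S\}.$$
The polytope $K$ has dimension $r-1$, and $\mathcal F$ consists of the affine functions of $F_s$. Thus closed sets correspond to faces of $K$.

We have $s\notin\mathrm{cl}(U)$ exactly when some $f\in\mathcal F$ satisfies $f\ge0$, $f|_U=0$ and $f(s)\ge1$. So closures can be computed by linear programming. Step 3 takes linear time using counters. The running time is therefore $\mathrm{poly}(L)$ for each nonempty closed set that has an allowed action, plus preprocessing.

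After step 1, each such set is a face of one of the proper faces $Z_a$, which have dimension $e\le r-2$. By the Upper Bound Theorem (McMullen [1970]), a polytope has no more faces than the cyclic polytope with the same dimension and number of vertices. The latter is simplicial and has at most $2n^{\lfloor e/2\rfloor}$ facets. Hence each $Z_a$ has at most $2^{e+1}n^{\lfloor e/2\rfloor}$ nonempty faces, which gives the first bound.

For the second, multiply coordinate $i$ by $D^i$. Then $K$ has integer vertices and lies in a box of volume $D^{r(r-1)/2}$. Triangulate $K$ using its vertices. Each simplex has volume at least $1/(r-1)!$, so the triangulation has at most $2^r(r-1)!\,D^{r(r-1)/2}$ faces. Every nonempty face of $K$ is the smallest face of $K$ containing one of them. $\square$

## 4 Bit Games

**Definition 4.1** *A bit game has $m$ Boolean variables, a set $Q$ of lines, and a list of moves $(q,i,b,b',q_0,q_1)$. A position is a pair $(q,z)\in Q\times\{0,1\}^m$. Play starts at a given line with $z=0^m$. The move above is available at $(q,z)$ if $z_i=b$. In each round the planner chooses an available move, $z_i$ is set to $b'$, and nature chooses the next line from $\{q_0,q_1\}$. The planner wins if she can keep moving forever.*

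**Theorem 4.1** *There is a language $\mathcal L$ that is not decidable in time $O(2^{(1-\delta)\ell})$ on inputs of length $\ell$, for any $\delta>0$, and that has the following property. From an input we can construct, in polynomial time, two bit games with $\ell+O(\log\ell)$ variables. The planner wins the first exactly when the input is in $\mathcal L$. She always wins the second, and the first move of any winning strategy reveals whether the input is in $\mathcal L$.*

The language comes from the time hierarchy argument (Cook and Reckhow [1973]). Read the input as a padded program, spend at most $2^\ell$ steps simulating it on that input, and reverse its answer. A step on $O(\ell)$-bit integers costs the simulator $\mathrm{poly}(\ell)$. So this machine differs from every machine with time bound $O(2^{(1-\delta)\ell})$, and it runs in time $2^\ell\mathrm{poly}(\ell)$.

It remains to express its computation as a game. Following Heath et al. [2023] and Heath [2023], we make the memory single-use and route the requests through a network. We give the proof in full because we need network addresses of only $\ell+O(\log\ell)$ bits that can be updated in place.

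### 4.1 Single-Use Memory

**Lemma 4.2** *There is a power of two $T=2^{\ell+O(\log\ell)}$ and, for each input, a sequence of records $R_0,\dots,R_T$ of $\mathrm{poly}(\ell)$ bits, such that:*

1. *$R_0$ is computable in polynomial time, and $R_T$ contains the answer.*
2. *For $t<T$, the record $R_t$ contains $t$ and a request $\alpha_t$. Either $\alpha_t\le t$ and $R_{t+1}$ is computed in polynomial time from $R_t$ and $R_{\alpha_t}$, or $\alpha_t=T+t$ and it is computed from $R_t$ alone.*
3. *The requests are distinct.*

**Proof:** Keep the memory in a binary trie of depth $O(\ell)$, where missing subtrees stand for zeros. Each record carries the input, the working registers, a scratch area, a pointer to the root, and at most one trie node. A pointer is the number of the record that holds the node.

To access an address, request the nodes on its path one at a time and copy them to the scratch area. Then emit fresh nodes from the leaf up to the root, keeping the pointers to the untouched siblings. A requested node leaves the trie for good, so it is never requested again. Each instruction costs $O(\ell)$ records. Begin by writing the input to memory, and pad the end with idle steps. $\square$

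### 4.2 A Self-Avoiding Walk

Let $p=\log_2(2T)$. A *cell* consists of an $O(\log\ell)$-bit label and a $p$-bit index. A *hop* XORs the label with a constant and does one of three things to the index: leaves it alone, flips one bit, or adds $\pm1$ modulo $2^p$. There are $\mathrm{poly}(\ell)$ hops, and the inverse of a hop is a hop.

**Lemma 4.3** *There are distinct cells $z_0,z_1,\dots,z_{\rm end}$ and words $Y_0,Y_1,\dots,Y_{\rm end}$ of a common length $\mathrm{poly}(\ell)$ such that:*

1. *Each $Y_\tau$ except the last names two hops $e,e'$. The last word names none and contains the answer.*
2. *We have $z_{\tau+1}=e(z_\tau)$, and $e'(z_{\tau+1})=z_{\tau'}$ for some $\tau'\le\tau$.*
3. *We have $Y_{\tau+1}=\Gamma(Y_\tau,Y_{\tau'})$ for a Boolean circuit $\Gamma$.*

*Moreover, $z_0$, $z_{\rm end}$, $Y_0$ and $\Gamma$ are computable in polynomial time.*

**Proof:** Think of a walker who arrives at a fresh cell, reads a nearby visited cell, updates her word, and leaves a copy of it. When she needs no information, she reads the cell she came from. She spends one round on each request $\alpha_t$.

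Let $\pi_i$ be the first $i$ bits of $\alpha_t$, and let $\rho_i$ be the number of earlier requests that begin with $\pi_i$. Since requests are distinct, $\rho_i<2^{p-i}$. *Station $i$* of round $t$ has label $i$, and its index is $\pi_i$ followed by $\rho_i$ written in $p-i$ bits. Thus station 0 has index $t$, station $p$ has index $\alpha_t$, and different rounds use different stations.

The walker reaches station 0 carrying $R_t$. At each station $i<p$, the word she leaves includes the numbers of requests so far that begin with $\pi_i0$ and with $\pi_i1$. If $\rho_i>0$, she gets the previous counts by reading the same label at the preceding index. Otherwise the previous counts are zero. In either case she learns $\rho_{i+1}$.

Let $b$ be bit $i+1$ of $\alpha_t$. She moves to station $i+1$ through cells labelled $(i,j,b)$, for $j=0,\dots,p-i-1$. The index of such a cell takes its lowest $j$ bits from station $i+1$ and its other bits from station $i$. Each of these moves is a hop.

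Suppose an earlier round, with counts $\tilde\rho_i$ and $\tilde\rho_{i+1}$, used the same intermediate cell. Both requests then begin with $\pi_ib$, and $\lfloor\rho_i/2^j\rfloor=\lfloor\tilde\rho_i/2^j\rfloor$. Hence
$$0<\rho_{i+1}-\tilde\rho_{i+1}\le\rho_i-\tilde\rho_i<2^j .$$
This contradicts the agreement of the lowest $j$ bits, so the cells are fresh.

At station $p$, if $\alpha_t\le t$, she reads $R_{\alpha_t}$ from label 0 at the same index. She computes $R_{t+1}$. She then retraces her route, which she remembers, using a second copy of all labels. This brings her to index $t$, from which she hops to label 0 and index $t+1$. The walk ends at label 0 and index $T$. $\square$

**Proof of Theorem 4.1:** For a line $q$, let $q(z)$ say that nature can force a loss from $(q,z)$. These predicates are the least solution of the rule that a position is lost when every available move has a lost successor. The following moves, listed for both $b\in\{0,1\}$, realize the equations shown.

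| Equation for $q(z)$ | Moves |
|---|---|
| true | none |
| false | $(q,1,b,b,q,q)$ |
| $q_0(z)\vee q_1(z)$ | $(q,1,b,b,q_0,q_1)$ |
| $q_0(z)\wedge q_1(z)$ | $(q,1,b,b,q_0,q_0)$ and $(q,1,b,b,q_1,q_1)$ |
| $q_{z_i}(z)$ | $(q,i,b,b,q_b,q_b)$ |
| $q_0(z\text{ with bit }i\text{ flipped})$ | $(q,i,b,1-b,q_0,q_0)$ |

Let the variables hold a cell. With $\mathrm{poly}(\ell)$ lines we can compare the cell with a constant, evaluate a predicate after a hop, or evaluate a monotone circuit of polynomial size.

Introduce lines $B_{\beta,c}$. The intended meaning of $B_{\beta,c}(z)$ is that $z$ is visited and bit $\beta$ of its word is $c$. Put $B=B_{1,0}\vee B_{1,1}$, and impose
$$B_{\beta,c}(z)=\big[z=z_0\text{ and }Y_0[\beta]=c\big]\ \vee\ \bigvee_{e,e'}\Big(B(e^{-1}z)\wedge B(e'z)\wedge G_{e,e',\beta,c}(z)\Big).$$
To define $G_{e,e',\beta,c}$, take a circuit for the statement "$Y$ names $e,e'$, and bit $\beta$ of $\Gamma(Y,Y')$ is $c$", and push its negations to the inputs. Replace each literal $Y[\beta']=c'$ by $B_{\beta',c'}(e^{-1}z)$, and each literal $Y'[\beta']=c'$ by $B_{\beta',c'}(e'z)$.

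Substitute the intended meanings on the right. If the term for $e,e'$ holds, then both $e^{-1}z$ and $e'z$ are visited, so the circuit sees their true words. Then $z$ follows $e^{-1}z$ on the walk, and its bit $\beta$ is $c$. Hence the least solution is contained in the intended one. The reverse inclusion follows by induction along the walk.

Let $q^{(c)}$ be a line that changes $0^m$ to $z_{\rm end}$ and then asserts that the answer bit is $c$. The position $(q^{(c)},0^m)$ is lost exactly when the answer is $c$. The first game starts at $q^{(0)}$. The second starts at $q^{(0)}\wedge q^{(1)}$, where the planner must choose the false assertion. $\square$

We say that a POMDP *encodes* a bit game if two conditions hold. It has a perfect policy exactly when the planner wins, and the first action of any perfect policy names the first move of a winning strategy. Encoding the first game of Theorem 4.1 reduces $\mathcal L$ to task (a), and encoding the second reduces it to task (b). From now on, $\ell$ is sufficiently large.

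## 5 A Lower Bound for Fixed Rank

**Theorem 5.1** *Fix $r\ge10$ and $\delta>0$. No deterministic algorithm solves zero-error planning in time $O(n^{\lfloor r/2\rfloor-1-\delta})$ on POMDPs of rank at most $r$, even with three observations, rewards in $\{0,1\}$, and $L\le n^3\,\mathrm{polylog}(n)$.*

### 5.1 The Construction

Let $k=\lfloor r/2\rfloor-1\ge4$, and take a game from Theorem 4.1. Pack its position into registers $x_1,\dots,x_k$ of $h=\ell/k+O(\log\ell)$ bits each, with the line in $x_1$. Let $N=2^h+k$. Reserve the *audit values* $c_j=2^h+j-2$, for $j=2,\dots,k+1$.

A *command* $(u,j,v;\,u_0,u_1,u_2,v')$, with $j\ge2$, claims that $x_1=u$ and $x_j=v$. It sets $x_j$ to $v'$, and it sets $x_1$ to $u_o$ when the observation is $o$. There are three kinds of actions.

- **Moves.** For each move of the game, let $j$ be the register holding its variable, or $j=2$ if that variable lies in $x_1$. There is a command for each pair $u,v<2^h$ at which the move is available. The values $u_0,u_1,v'$ describe its effect, and $u_2=c_2$.
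- **Audit steps.** For $2\le j\le k$ and each $v<N$, there is a command $(c_j,j,v;\,c_{j+1},c_{j+1},c_{j+1},0)$.
- **Check.** There is one further action, for which we put $u=u_0=u_1=u_2=c_{k+1}$.

The states are $\bot$ and the pairs $(j,x)$ with $1\le j\le k$ and $0\le x<N$. The initial distribution is uniform on the $k$ pairs $(j,x_j)$ that describe the starting position. The observation $o$ is uniform on $\{0,1,2\}$, independently of the state.

Under every action, $(1,x)$ moves to $(1,u_o)$. Its reward is 0 with probability $(x-u)^2/N^2$, and 1 otherwise.

Under a command that names register $j$, the state $(j,x)$ moves to $\bot$ with probability
$$\frac{(x-v)^2}{N^2+x^2}<1,$$
and otherwise to $(j,v')$. The states of the remaining registers stay where they are, and so does $\bot$. All of these give reward 1.

Under Check, a state $(j,x)$ with $j\ge2$ moves to $\bot$ with reward 0 with probability $x^2/(N^2+x^2)$. Otherwise it moves to $(j,0)$ with reward 1. The state $\bot$ stays and gives reward 0.

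### 5.2 Analysis

**Lemma 5.2** *The rank is at most $2k+2$.*

**Proof:** Consider the functions $f$ for which $f(1,\cdot)$ is a polynomial of degree at most two and
$$f(j,x)=\frac{a_j+b_jx+cx^2}{N^2+x^2}\quad(j\ge2),\qquad f(\bot)=c .$$
The coefficient $c$ is shared by all registers $j\ge2$. This space contains $\mathbf 1$ and has dimension at most $3+2(k-1)+1$. We check that it is invariant.

On register 1, every $\mu_{a,\sigma}f$ is quadratic. Take a command and a signal with reward 1. On the named register, $3\mu_{a,\sigma}f$ equals
$$\frac{c\,(x-v)^2+f(j,v')\,(N^2+2vx-v^2)}{N^2+x^2}.$$
Its numerator again has $x^2$-coefficient $c$. On the remaining registers and at $\bot$, it equals $f$. For a command and reward 0, the result vanishes outside register 1.

Under Check with reward 1, the function $3\mu_{a,\sigma}f$ is $f(j,0)N^2/(N^2+x^2)$ on register $j\ge2$ and is 0 at $\bot$. With reward 0, it is $cx^2/(N^2+x^2)$ on register $j\ge2$ and is $c$ at $\bot$. Both have the required form. $\square$

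**Lemma 5.3** *The POMDP encodes the game.*

**Proof:** The actions and observations determine nominal register values $x_1,\dots,x_k$. Until reward 0 is risked, the possible states are the $k$ pairs $(j,x_j)$, together with $\bot$ if some command has made a false claim $v\ne x_j$.

A false claim $u\ne x_1$ risks reward 0 immediately, so a perfect policy never makes one. Suppose it makes a false claim about another register. With positive probability the observation is 2, so an audit begins or is already under way. Truthfulness about $x_1$ then forces Check within $k$ steps, and $\bot$ gives reward 0. So a perfect policy is always truthful.

Outside an audit, the truthful commands are exactly the available moves, and observations 0 and 1 are nature's two choices. Thus a perfect policy yields a winning strategy. Conversely, a policy can follow a winning strategy until an audit begins, clear the registers truthfully, and then play Check forever. This policy is perfect. $\square$

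**Proof of Theorem 5.1:** We have $n=\Theta(2^h)$ and $|A|\le4^h\mathrm{poly}(\ell)$. So $L\le n^3\mathrm{polylog}(n)$, and the POMDP can be written down in time $8^h\mathrm{poly}(\ell)\le2^{3\ell/4}\mathrm{poly}(\ell)$. A planner with time $O(n^{k-\delta})$ would take a further $2^{(1-\delta/k)\ell}\mathrm{poly}(\ell)$ steps. By Lemmas 5.2 and 5.3, this contradicts Theorem 4.1. $\square$

## 6 A Lower Bound for Bounded Denominators

**Theorem 6.1** *Fix an integer $D\ge2$ and $\delta\in(0,1/2)$. No deterministic algorithm solves zero-error planning in time $D^{(1/2-\delta)r^2}L^{O(1)}$ on POMDPs with denominator $D$, even with two observations and rewards in $\{0,1\}$.*

The volume bound in Theorem 3.1 allows the $i$th coordinate about $D^i$ values, and we will use nearly all of this capacity as memory. In ordinary play, the planner's claims about the memory go unchecked, but nature may challenge any one of them. After a challenge the rest of the memory is no longer needed. Its coordinates then become a channel that turns an error into a positive probability of failure.

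We first show how to check a vector with entries below $M$ while keeping every coordinate of size $O(M)$.

### 6.1 Verifying a Claim

Fix $d\ge1$, $M=2^h$ and $C=D^2\ge4$. For an integer point $(x,w_1,w_0)\in\mathbb Z^d\times\mathbb Z^2$, put
$$W=Mw_1+w_0,\qquad g=W-\|x\|^2 ,$$
where the norm is Euclidean. We call $g$ the *slack*. Let $\mathcal V$ be the set of points with
$$x\in[-M,2M]^d,\qquad 0\le g\le4dM^2,\qquad 0\le w_0<5M .$$
Each value of $W$ thus has five representations. Let $\mathcal V_0\subset\mathcal V$ consist of the points with $x\in[0,M]^d$, $g\le dM^2$ and $w_0<M$.

A *claim* is a vector $v\in\{0,\dots,M-1\}^d$. A point *fits* $v$ if $x=v$ and $g=0$.

**Definition 6.1** *A $c$-step from $U$ to $U'$ assigns to each point of $U$ a list of $c$ points of $U'$, called its outcomes, whose average is an affine function of the point.*

**Lemma 6.2** *Let $v$ be a claim and let $v'=2v\bmod M$. There is a 1-step $\mathrm{Load}_v$ from $\mathcal V_0$ to $\mathcal V$, and a $C$-step $\mathrm{Double}_v$ from $\mathcal V$ to $\mathcal V$, both with the following property. If the point fits $v$, all outcomes fit $v'$. Otherwise some outcome has positive slack.*

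**Proof:** Let $c=1$ for Load and $c=C$ for Double. Write $v'=2v-M\tau$ with $\tau\in\{0,1\}^d$. Put
$$u=x-v,\qquad e=g+\|u\|^2=W-2v\cdot x+\|v\|^2 .$$
Then $e\ge0$, with equality exactly when the point fits $v$.

For $i=0,\dots,c-1$, let $u^{(i)}=\lfloor(u+i)/c\rfloor$, coordinate by coordinate. These vectors sum to $u$. In each coordinate no two of them have opposite signs, so $\sum_i\|u^{(i)}\|^2\le\|u\|^2$. Therefore $\Delta=2e-\sum_i\|u^{(i)}\|^2$ lies in $[e,2e]$. Define outcome $i$ by
$$x^{(i)}=v'+u^{(i)},\qquad g^{(i)}=\lfloor(\Delta+i)/c\rfloor,\qquad W^{(i)}=\|x^{(i)}\|^2+g^{(i)} .$$
If $e=0$, all outcomes fit $v'$. If $e>0$, their slacks sum to $\Delta>0$.

For both steps we have $\|u^{(i)}\|_\infty\le M$, so $x^{(i)}\in[-M,2M]^d$. For Load, the new slack is $2g+\|u\|^2\le3dM^2$. For Double, $\Delta\le2e\le16dM^2$, so each new slack is at most $4dM^2$.

The sum of the $x^{(i)}$ is affine in $x$. Also
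$$\sum_iW^{(i)}=c\|v'\|^2+2v'\cdot u+2e=2W-2M\,\tau\cdot x+\kappa,$$
where the integer $\kappa$ depends only on $v$ and $c$.

It remains to write each $W^{(i)}$ as $Mw_1^{(i)}+w_0^{(i)}$. We will arrange that
$$\sum_iw_0^{(i)}=2w_0+\kappa_0$$
for a constant $\kappa_0\equiv\kappa\pmod M$. It then follows that $\sum_iw_1^{(i)}=2w_1-2\tau\cdot x+(\kappa-\kappa_0)/M$, which is affine as well.

For Load, take $\kappa_0\in[0,M)$. The number $2w_0+\kappa_0$ is congruent to $W^{(0)}$ modulo $M$ and lies in $[0,3M)$, so it is a valid digit.

For Double, take $\kappa_0\in[CM,(C+1)M)$. Each $w_0^{(i)}$ has five possible values. So the attainable sums are $s,s+M,\dots,s+4CM$, for some $s\in[0,CM)$. The target $2w_0+\kappa_0$ is congruent to $s$ modulo $M$ and lies in $[CM,(C+11)M)$. Since $C+11\le4C$, it is attainable. $\square$

After $h$ doublings the claim is 0, and the question becomes whether $Mw_1+w_0=0$. This expression still has a range of order $M^2$. The next lemma halves its large coefficient repeatedly, inside one fixed polygon.

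**Lemma 6.3** *There is a set $\mathcal P\subset\mathbb Z^2$ of $O(dM^2)$ points and a sequence consisting of a 1-step from $\mathcal V$ to $\mathcal P$, then $h$ $C$-steps from $\mathcal P$ to $\mathcal P$, then a 1-step from $\mathcal P$ to $\{0,\dots,(8d+10)M\}$, with the following property. From a point with $W=0$, the final result is always 0. From a point with $W>0$, some final result is positive.*

**Proof:** For each integer $i$, let
$$\lambda_i(\xi,\eta)=\xi+5(i-1)+\eta/2^i .$$
Since $\lambda_{i+1}-\lambda_i=5-\eta/2^{i+1}$, the smallest of these functions on the strip $5\cdot2^i\le\eta\le5\cdot2^{i+1}$ is $\lambda_i$. Let $\Pi$ be the polygon
$$5\le\eta\le10M,\qquad \xi\le8dM,\qquad \lambda_i\ge0\ \text{ for all } i .$$
Its vertices are $p_i=(-5i,\,5\cdot2^i)$ for $0\le i\le h+1$, together with $(8dM,5)$ and $(8dM,10M)$. All are integer points. Let $\mathcal P=\Pi\cap\mathbb Z^2$.

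The first step maps a point of $\mathcal V$ to $(w_1-5h,\;w_0+5M)$. Here $w_1\le W/M\le8dM$. The image lies in strip $h$ and has $\lambda_h=W/M\ge0$, so it belongs to $\mathcal P$.

Next, for $i=h,\dots,1$, use the affine map
$$\Phi_i(\xi,\eta)=\theta\,(\xi+5,\;\eta/2)+(1-\theta)\,p_i,\qquad\theta=2/C\le1/2 .$$
For every $j$ we have $\lambda_{j-1}(\xi+5,\eta/2)=\lambda_j(\xi,\eta)$, so all the $\lambda_j$ remain nonnegative. The new second coordinate lies between $10(1-\theta)\ge5$ and $5M$. The new first coordinate is at most $\theta(8dM+5)-5(1-\theta)\le8dM$. Hence $\Phi_i(\Pi)\subseteq\Pi$. Since $\lambda_{i-1}(p_i)=0$, we also have
$$\lambda_{i-1}\circ\Phi_i=\theta\,\lambda_i .$$

The map $\Phi_i$ sends integer points into $\frac1C\mathbb Z^2$. A lattice polygon can be triangulated by lattice triangles of area $1/2$. In such a triangle, the barycentric coordinates of a point of $\frac1C\mathbb Z^2$ are multiples of $1/C$. So each image is an average of $C$ points of $\mathcal P$, and this defines the $C$-step.

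The last step returns $\lambda_0=\xi+\eta-5$, an integer in $[0,(8d+10)M]$. If outcomes are chosen uniformly, this nonnegative result has mean $\theta^hW/M$, which proves the lemma. $\square$

### 6.2 The Construction

Fix a constant $d\ge3$, and take a game from Theorem 4.1 with $m$ variables. Constants in $O(\cdot)$ may depend on $d$ and $D$.

Let $I_j=\{(j-1)d+1,\dots,jd\}$ and $h_j=\lfloor((j-1)d+1)\log_2D\rfloor$. Register $j$ holds $d$ numbers of $h_j$ bits each. Let $k$ be the least number of registers that can hold the $m$ variables. Since $\sum_{j\le k}dh_j=\frac12k^2d^2\log_2D+O(k)$, we have
$$\tfrac12\,k^2d^2\log_2D=(1+o(1))\,\ell .\tag{1}$$
Let $M=2^h$ be the least power of two with $M\ge D^{kd}$. Let $P$ be the least integer with $D^P\ge(8d+10)M$, so that $P=kd+O(1)$.

**Memory states.** These fall into disjoint families. We also define functions on the states, called *coordinates*. Each family has its indicator as a coordinate, and it may have private coordinates, which vanish outside it. The coordinates $X=(X_0,\dots,X_P)$ are shared, and are zero wherever they are not specified.

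| Family | States | Further coordinates |
|---|---|---|
| Register $j$ | $x\in\{0,\dots,2^{h_j}-1\}^d$ | $X_{I_j}=x$; private $w_1=\lfloor\lVert x\rVert^2/M\rfloor$ and $w_0=\lVert x\rVert^2\bmod M$ |
| Channel | integer vectors $(y_0,\dots,y_P)$ with $0\le y_i\le D^i$, supported within $d$ consecutive positions | $X=y$ |
| $\mathcal V$ and $\mathcal P$ | their points | private: the point |
| $\mathcal V^D$ and $\mathcal P^D$ | $D$-tuples of points | private: the average of the tuple |

Write $\mathbf 0$ for the zero state of the channel. There is also an absorbing failure state $\dagger$, whose indicator is a coordinate. The reward is 0 at $\dagger$ and 1 at every other state.

**Operations.** The following act on the memory states. Except under Write, a memory state that is not mentioned moves to $\mathbf 0$.

- **Write$(j,\tilde v)$.** Every state of register $j$ moves to $\tilde v$. A channel state has its entries in $I_j$ set to zero. All other states stay.
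- **Load$(j,v)$.** A state of register $j$ moves to $\mathrm{Load}_v(x,w_1,w_0)$. A channel state $y$ moves to $\mathrm{Load}_v(y_{I_j},dM,0)$. Both arguments lie in $\mathcal V_0$.
- **$\mathrm{Double}_v$ and the steps of Lemma 6.3.** A $C$-step takes two operations. Its $D^2$ outcomes are divided into $D$ tuples. The first operation moves to a uniformly random tuple, and the second to a uniformly random entry of that tuple. The final step of Lemma 6.3 moves to the channel state that has the result in position $P$ and zeros elsewhere.
- **Shift.** Draw $t$ uniformly from $\{0,\dots,D-1\}$. A register or channel state moves to the channel state with $y_{i-1}=\lfloor(X_i+t)/D\rfloor$ for $1\le i\le P$, and $y_P=0$.
- **Judge.** A state with $X_0=1$ moves to $\dagger$.

**Control.** Each action is tagged with one *control value*, at which it is meant to be used.

- Each line $q$ is a control value. Its actions are pairs consisting of a move $(q,i,b,b',q_0,q_1)$ and a possible content $v$ of the register $j$ that holds variable $i$, in which that variable equals $b$. Let $\tilde v$ be $v$ with the variable set to $b'$. With probability $1/D$ the observation is 0, Write$(j,\tilde v)$ is applied, and control passes to the pair $(q_0,q_1)$. Otherwise the observation is 1, Load$(j,v)$ is applied, and the *challenge* begins.
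- At a pair $(q_0,q_1)$ there is one action. It leaves the memory alone, draws an observation $o$ in the same way, and passes control to $q_o$.
- The challenge is a fixed schedule, with one control value per operation and a constant observation. It consists of $h$ steps $\mathrm{Double}_v$, where the action chooses $v$ each time, then the sequence of Lemma 6.3, then $P$ Shifts, then Judge. After that it idles forever.

There are $\mathrm{poly}(\ell)$ control values, which we code with $O(\log\ell)$ bits. For each bit position $\beta$ and each $b\in\{0,1\}$, add a state $(\beta,b)$, with its indicator as a coordinate. An action sends this state to $\dagger$ if bit $\beta$ of its tag differs from $b$. Otherwise it sends the state to $(\beta,b')$, where $b'$ is bit $\beta$ of the next control value.

The initial support consists of the states that spell the starting line and the zero state of each register.

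### 6.3 Analysis

**Lemma 6.4** *The POMDP has denominator $D$ and rank at most $k(d+3)+O(\log\ell)$. It can be constructed in time $2^{O(k)}$.*

**Proof:** In each step at most one of the observation and the operation is random, and its probabilities are multiples of $1/D$.

The span of the coordinates contains $\mathbf 1$, which is the sum of the indicators. Fix an action and an observation. On each family, the expected new coordinates are an affine function of the old ones. These affine functions combine into a single linear map, provided that each shared $X_i$ has the same coefficients on its register as on the channel. We check this for each operation:

- Write discards $X_{I_j}$ and keeps the other $X_i$.
- Load passes $X_{I_j}$ to the same affine map in both families and discards the other $X_i$.
- Shift gives the new $X_{i-1}$ the expectation $X_i/D$ in both families.
- Judge depends only on $X_0\in\{0,1\}$, which belongs to no register.
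- The remaining operations are either the identity or ignore $X$.

The observation is independent of the state. Separating the two rewards only splits off a multiple of the indicator of $\dagger$. So the span is invariant under every $\mu_{a,\sigma}$. There are $P+1$ shared coordinates, three further coordinates per register, and $O(\log\ell)$ others.

Finally, the numbers of states and actions are $M^{O(1)}\mathrm{poly}(\ell)=2^{O(k)}$. The outcomes in Lemma 6.3 can be found by exhaustive search within the same bound. $\square$

**Lemma 6.5** *The POMDP encodes the game.*

**Proof:** An action with the wrong tag sends a possible control state to $\dagger$. So a perfect policy follows the control. Before a challenge, the possible memory states are exactly one state in each register, namely its current content. Load$(j,v)$ sends those of the other registers to $\mathbf 0$, where they remain.

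Suppose the claim $v$ is false. A challenge occurs with positive probability, and by Lemma 6.2 the loaded point has positive slack. A point with positive slack fits no claim. So, whatever claims are made later, the slack stays positive with positive probability, and then $W>0$. By Lemma 6.3, a positive number enters position $P$ with positive probability. After $P$ Shifts the expectation of $X_0$ is positive, so Judge can lead to $\dagger$. Hence a perfect policy makes only true claims before a challenge. It plays only available moves, and it yields a winning strategy.

Conversely, follow a winning strategy with true claims. If the claim $v$ is challenged, use the claims $2v,4v,\dots$ modulo $M$ in the doubling steps. By Lemma 6.2 the point always fits the current claim, and it ends with $W=0$. By Lemma 6.3 it then reaches $\mathbf 0$. The state $\dagger$ is never entered, so this policy is perfect. $\square$

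**Proof of Theorem 6.1:** Choose $d$ so that $(1-2\delta)(1+3/d)^2<1$. By (1) we have $k=\Theta(\sqrt\ell)$, so the construction time and $L^{O(1)}$ are both $2^{o(\ell)}$. By Lemma 6.4 and (1),
$$D^{(1/2-\delta)r^2}\le2^{\,(1-2\delta)(1+3/d)^2(1+o(1))\,\ell}.$$
By Lemma 6.5, a planner with this running time would contradict Theorem 4.1. $\square$

We end with the case of logarithmic rank, which motivated Even-Dar et al. [2005].

**Corollary 6.6** *On POMDPs with $r\le\log_2n$ and $L\le n^{O(1)}$, zero-error planning can be solved in time $n^{O(\log n)}$. There is a constant $c>0$ and a family of such POMDPs, with all one-step probabilities in $\{0,\frac12,1\}$, on which no deterministic algorithm solves it in time $O(n^{c\log n})$.*

**Proof:** The upper bound is Theorem 3.1. For the lower bound, take $D=2$ and $d=3$ in the construction. Then $n\ge|\mathcal V|\ge M^3\ge2^{9k}$, while $r\le6k+O(\log k)$ and $n\le L\le2^{O(k)}$. By (1), $\ell=\Theta(\log^2n)$, and Theorem 4.1 applies. $\square$
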